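# On consistency of the MLE under finite mixtures of elliptical distributions with a structural parameter of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unrestricted maximum likelihood estimator (MLE) in finite mixtures of elliptical distributions with a common unknown scatter matrix, when the dimension $p$ grows with the sample size $n$. The elliptical families that are defined compatibly in all dimensions are the normal scale mixtures. For these, we show that the MLE is consistent throughout the range $p=o(n)$ if and only if the random scale is bounded away from zero and infinity. For $t$ components we describe the almost sure limit points of the MLE in this whole range and find a sharp transition. When $p\log n/n$ stays below an explicit constant, the MLE is strongly consistent, and at the true order it attains the minimax rate $\sqrt{p/n}$. Above that constant, it gives up true components in order to fit single observations. A slowly growing bound on the distances between the locations restores consistency for all $p=o(n)$.

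## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$ with density
$$
g(x;\Psi,\Sigma)=\sum_{j=1}^m\alpha_j|\Sigma|^{-1/2}f_p\big(|x-\mu_j|_\Sigma^2\big),\qquad |x|^2_\Sigma=x^\top\Sigma^{-1}x. \tag{1}
$$
The order $m$ is fixed. The unknowns are the mixing distribution $\Psi=\sum_j\alpha_j\delta_{\mu_j}$ and the scatter matrix $\Sigma$. The latter is shared by all components and is the structural parameter of the model.

We let $p$ grow with $n$. The component distribution should then be defined in every dimension, compatibly with the deletion of coordinates. By the theorem of Schoenberg (1938), see also Kano (1994), this means that
$$
f_p(d)=\mathbb E\big\{(W/2\pi)^{p/2}e^{-Wd/2}\big\} \tag{2}
$$
for a random variable $W$ with a fixed distribution $H$ on $(0,\infty)$. We ask for which $H$, and for which growth of $p$, the MLE of $(\Psi,\Sigma)$ is consistent.

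Models of this form are standard in cluster analysis. The choice $W=1$ gives the normal mixture of Day (1969). A gamma distribution with shape and rate $\nu/2$ gives the $t$ mixture, its usual robust replacement (Peel and McLachlan, 2000; Andrews and McNicholas, 2012). In applications the number of entries of $\Sigma$ can easily exceed $n$, and asymptotics with $p$ fixed then give little guidance.

For fixed $p$, the consistency theory goes back to Kiefer and Wolfowitz (1956) and Redner (1981), and is reviewed by Chen (2017). Coretto and Hennig (2023) treat constrained estimators for elliptical mixtures. Our starting point is Liu, Li, Liu and Pu (2025), whose conclusion is that a structural scale parameter makes compactness assumptions unnecessary. Their multivariate argument confines $|\Sigma|$ to a compact interval and then appeals to the classical covering method. It gives no information when $p$ grows.

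For growing $p$, most results concern normal components or other estimators.

- Davis, Díaz and Wang (2025) show that the classification likelihood of a symmetric two-component normal mixture clusters optimally when $n/(p\log n)$ and the separation both diverge.
- Cai, Ma and Zhang (2019) and Bing, Kong and Li (2026) analyze suitably initialized EM algorithms for normal mixtures. Bui (2026) studies dimension-dependent rates for normal mixtures with an unknown common covariance.
- Wang, Yan and Díaz (2020) cluster two sub-Gaussian elliptical components with $n$ of order $p$, using a criterion other than the likelihood.
- For a single elliptical distribution, Franks and Moitra (2020) and Lau and Ramachandran (2025) obtain near-optimal and optimal bounds for Tyler's scatter estimator.

We know of no earlier result on the unrestricted MLE in (1) with non-normal components and $p^2\gg n$.

We show that compactness can be dispensed with only up to a certain dimension, and we locate this dimension exactly for $t$ mixtures. Beyond it the likelihood is still bounded, the model is correct and identifiable, and a rate-optimal local maximum exists. Nevertheless, the global maximum is inconsistent. The mechanism is related to the observation of Hennig (2004) that one sufficiently remote added point can capture a component of a $t$ mixture. Here no point is added, since the model itself produces the observations that capture components.

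Section 2 states the results and Section 3 proves them. Examples follow in Section 4. Section 5 treats a constrained estimator and convergence rates, and Section 6 concludes.

## 2. Main results

Write $\theta=(\Psi,\Sigma)$ and $\ell_n(\theta)=\sum_i\log g(X_i;\Psi,\Sigma)$. The MLE $\hat\theta$ is any maximizer of $\ell_n$ over all weights, all $\mu_j\in\mathbb R^p$ and all positive definite $\Sigma$. The distribution $H$ is known. We use two conditions.

**C1.** $p=p_n\to\infty$ and $p/n\to0$.

**C2.** In suitable affine coordinates the true parameter is $\theta_0=(\Psi_0,I_p)$. Here $\Psi_0$ does not depend on $n$ and has exactly $m_0$ atoms, all in the span $\mathbb R^r$ of the first $r$ coordinate vectors $e_1,\dots,e_r$.

The MLE is affine equivariant. Thus C2 only fixes the true weights and the Mahalanobis distances between the true locations. It places no restriction on the true scatter matrix, and the coordinates are not known to the statistician. We work in these coordinates and write
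$$
X_i=M_i+Z_i/\sqrt{W_i},\qquad M_i\sim\Psi_0,\quad W_i\sim H,\quad Z_i\sim N(0,I_p),
$$
with all variables independent. For almost sure statements, the same sequence $(M_i,W_i)$ is used for every $n$. The loss is
$$
\Delta(\theta,\theta')=D(\Psi,\Psi')+\|\Sigma-\Sigma'\|,
$$
where $\|\cdot\|$ is the operator norm and $D(\Psi,\Psi')$ is the infimum of $\mathbb E\min(1,|\mu-\mu'|)$ over couplings of $\Psi$ and $\Psi'$.

Theorem 3(c) below shows that $p=o(n)$ is needed for uniformly consistent estimation by any method when $\mathbb EW<\infty$. Our first theorem identifies the families for which the MLE works in this entire range.

**Theorem 1.** *Assume C2 and $m\ge m_0\ge2$.*

*(a) If $H$ is supported by a compact subset of $(0,\infty)$, then $\Delta(\hat\theta,\theta_0)\to0$ almost surely for every sequence $p$ satisfying C1.*

*(b) For every other $H$, there are a sequence $p$ satisfying C1 and an $\epsilon>0$ with the following property. With probability tending to one, either $\ell_n$ takes the value $+\infty$, or no maximizer of $\ell_n$ lies within distance $\epsilon$ of $\theta_0$.*

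For $t$ components we can say precisely what happens. Let $\phi_r(\cdot;a,S)$ be the normal density on $\mathbb R^r$, and let $Y$ consist of the first $r$ coordinates of $X_1$. With $W=W_1$, define for a parameter $(\Psi,S)$ in dimension $r$
$$
g_w(y;\Psi,S)=\int\phi_r(y;a,S/w)\,d\Psi(a),\qquad
K(\Psi,S)=\mathbb E\log\frac{g_W(Y;\Psi_0,I)}{g_W(Y;\Psi,S)}. \tag{3}
$$
This is the Kullback–Leibler divergence in the problem where $W$ is observed. Let $K_h$ be its infimum over all $S$ and all $\Psi$ with at most $h$ atoms, and let $\Theta_h$ be the set of minimizers. We regard $(\Psi,S)$ as the parameter $(\Psi,\operatorname{diag}(S,I))$ in any higher dimension.

**Theorem 2.** *Assume C1 and C2, let the components be $t$ with $\nu>0$ degrees of freedom, and let $m\ge1$. Suppose that $p\log n/n\to\tau\in[0,\infty]$. Let $\mathcal H$ be the set of $h\in\{1,\dots,m\}$ that minimize*
$$
K_h+\Big(\frac12+\frac1\nu\Big)\tau h, \tag{4}
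$$
*with $\mathcal H=\{1\}$ if $\tau=\infty$. Then, almost surely,*
$$
\inf\{\Delta(\hat\theta,\theta):\theta\in\Theta_h,\ h\in\mathcal H\}\to0 .
$$

The unpenalized MLE therefore behaves like a penalized order selector. A component placed on one of the most remote observations raises the log-likelihood by about
$$
\lambda_n=\Big(\frac12+\frac1\nu\Big)p\log n,
$$
and (4) weighs this gain against the use of that component for fitting the population.

**Corollary 1.** *In Theorem 2, let $m\ge m_0\ge2$ and put*
$$
\tau_*=\frac{2\nu}{\nu+2}\min_{1\le h<m_0}\frac{K_h}{m_0-h}.
$$
*Then $0<\tau_*<\infty$. If $\tau<\tau_*$, the MLE is strongly consistent. If $\tau>\tau_*$, then $\hat\Psi$ approaches the distributions with fewer than $m_0$ atoms, and $\liminf D(\hat\Psi,\Psi_0)>0$ almost surely.*

In Theorems 1(a) and 2 the MLE exists almost surely for large $n$, as shown in Appendix A.2. Theorem 2 and Corollary 1 also hold along subsequences, with the same proofs.

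## 3. Proofs

The model has about $p^2/2$ parameters. The gain from overfitting them may be far larger than the differences of order $n$ that determine $\hat\Psi$, so comparing $\ell_n(\hat\theta)$ with $\ell_n(\theta_0)$ is of no use. We compare $\hat\theta$ with parameters that retain the overfitted part of $\hat\Sigma$ and differ from $\hat\theta$ in boundedly many data-dependent coordinates.

### 3.1. Some useful lemmas

Positive constants $C$ and $\delta$ may change from line to line. In pathwise arguments they may depend on the sample path, but not on $n$. An array $x_{ni}$ tends to zero *in frequency* if $\#\{i\le n:|x_{ni}|>\epsilon\}=o(n)$ for each $\epsilon>0$. Uniform integrability refers to empirical distributions over $i\le n$.

The first lemma is proved in Appendix A.1. The uniformity over projections in part (b) is the phenomenon studied by Bickel, Kur and Nadler (2018).

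**Lemma 1.** *Under C1 and C2, the following hold with probability one. The matrices and subspaces may depend on the data.*

*(a) $\|n^{-1}\sum_iZ_iZ_i^\top-I\|\to0$.*

*(b) For fixed $k$ and every sequence of $p\times k$ matrices $Q$ with orthonormal columns, the empirical distribution of $(M_i,W_i,Q^\top Z_i)$ converges weakly to $\Psi_0\otimes H\otimes N(0,I_k)$.*

*(c) For every sequence of symmetric matrices $B$ of bounded norm, $(Z_i^\top BZ_i-\operatorname{tr}B)/p\to0$ in frequency.*

*(d) There are absolute constants $\delta_0,C_0>0$ such that, for large $n$, every subspace $\mathcal U$ of dimension $l\in[1,49p/50]$ satisfies*
$$
\#\{i:\operatorname{dist}(Z_i,\mathcal U)\le\delta_0\sqrt p\}\le C_0l+n/p^2 .
$$

*(e) Along any subsequence with $p\ge\sqrt n$ and $\max_iW_i=o(p)$, we have $|X_i|^2=(1+o(1))p/W_i$ uniformly in $i$, and the balls $\mathcal B_i=\{x:|x-X_i|<|X_i|/2\}$ are eventually disjoint.*

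By (a) and (b), the variables $|Q^\top Z_i|^2$ are uniformly integrable. Take $k=1$ and note that $P(|N(0,1)|\le1/2)<0.4$. For arbitrary index sets $A=A_n$ we obtain
$$
\Big\|\frac1n\sum_{i\in A}Z_iZ_i^\top\Big\|\to0\ \text{ if }|A|=o(n),\qquad
\frac1n\sum_{i\in A}Z_iZ_i^\top\succeq\frac I{40}\ \text{ eventually if }|A|\ge\frac n2. \tag{5}
$$

We now construct the comparison parameters. Fix a parameter $\hat\theta$. Let $\mathcal O$ be the set of indices of the $m$ smallest $W_i$. Let $\hat\Sigma_r$ be the leading $r\times r$ block of $\hat\Sigma$, and let $v$ be an eigenvector of $\hat\Sigma-\operatorname{diag}(\hat\Sigma_r,I)$ for an eigenvalue of largest modulus. Put $k=2r+3m+1$ and choose a $k$-dimensional subspace $V$ containing
$$
e_l,\ \hat\Sigma^{-1}e_l\ \ (l\le r),\qquad \hat\mu_j,\ \hat\Sigma^{-1}\hat\mu_j\ \ (j\le m),\qquad \hat\Sigma^{-1}X_i\ \ (i\in\mathcal O),\qquad v .
$$
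Let the columns of $Q$ be an orthonormal basis of $V$ that starts with $e_1,\dots,e_r$. Set
$$
y_i=Q^\top X_i,\quad \hat a_j=Q^\top\hat\mu_j,\quad \hat S=Q^\top\hat\Sigma Q,\quad \hat B=\hat\Sigma^{-1}-Q\hat S^{-1}Q^\top .
$$
We also write
$$
d_{ij}=|X_i-\hat\mu_j|^2_{\hat\Sigma},\qquad q_{ij}=\frac{\hat\alpha_jf_p(d_{ij})}{\sum_l\hat\alpha_lf_p(d_{il})},\qquad \omega=-2f_p'/f_p .
$$

**Lemma 2.** *(a) The matrix $\hat B$ is positive semidefinite with kernel $\hat\Sigma V$. Let $B$ be any positive semidefinite matrix with this kernel, let $S$ be a positive definite $k\times k$ matrix, and let $a_1,\dots,a_m\in\mathbb R^k$. Then $X_i^\top BX_i=Z_i^\top BZ_i/W_i$, and this vanishes for $i\in\mathcal O$. Moreover, there are $\Sigma$ and $\mu_j$ such that*
$$
|X_i-\mu_j|_\Sigma^2=X_i^\top BX_i+|y_i-a_j|_S^2,\qquad
\log|\Sigma|=\log|S|-\log|B|_++\text{const}, \tag{6}
$$
*and $|\mu_j-\mu_l|_\Sigma=|a_j-a_l|_S$. Here $|B|_+$ is the product of the nonzero eigenvalues, and the constant does not depend on $(B,S,a)$. The choice $(\hat B,\hat S,\hat a)$ gives back $\hat\Sigma$ and the $\hat\mu_j$.*

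*(b) For every parameter $\theta_*$ in dimension $r$,*
$$
\Delta(\hat\theta,\theta_*)\le3\,\Delta\Big(\big(\textstyle\sum_j\hat\alpha_j\delta_{\hat a_j},\hat S\big),\theta_*\Big).
$$

*(c) Suppose that $W$ has all moments and that $\hat B$ maximizes the likelihood over $B$ in (6), with the other quantities fixed at their values for $\hat\theta$. Put $u_i=W_i^{-1}\sum_jq_{ij}\omega(d_{ij})$. Then*
$$
\hat B^{1/2}\Big(\frac1n\sum_iu_iZ_iZ_i^\top\Big)\hat B^{1/2}=P_{\mathcal F}, \tag{7}
$$
*where $P_{\mathcal F}$ is the orthogonal projection onto $\mathcal F=(\hat\Sigma V)^\perp$.*

*Proof.* (a) We have $\hat B=\hat\Sigma^{-1/2}(I-\Pi)\hat\Sigma^{-1/2}$, where $\Pi$ projects onto $\hat\Sigma^{1/2}V$. This identifies the kernel. By construction the kernel contains $\mathbb R^r$, all $\hat\mu_j$, and $X_i$ for $i\in\mathcal O$.

Put $\Gamma=\hat\Sigma Q\hat S^{-1}$, so that $Q^\top\Gamma=I$, $B\Gamma=0$ and $\hat\mu_j=\Gamma\hat a_j$. Define $\Sigma^{-1}=B+QS^{-1}Q^\top$ and $\mu_j=\Gamma a_j$. The two distance identities follow.

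Write $B=PAP^\top$, where the columns of $P$ are an orthonormal basis of $\mathcal F$. Then
$$
\Sigma^{-1}=[P\ Q]\operatorname{diag}(A,S^{-1})[P\ Q]^\top .
$$
The matrix $[P\ Q]$ is invertible because $\mathcal F\cap V=\{0\}$. This gives positive definiteness and the determinant formula.

(b) Since $\hat\mu_j=Q\hat a_j$, the two distances $D$ are equal. Since $v\in V$, we have $\|\hat\Sigma-\operatorname{diag}(\hat\Sigma_r,I)\|=\|\hat S-\operatorname{diag}(\hat\Sigma_r,I)\|$. The block $\hat\Sigma_r$ is also the leading block of $\hat S$, so two applications of the triangle inequality give the claim.

(c) Differentiation in $A$ gives $A^{-1}=n^{-1}\sum_iu_iP^\top Z_iZ_i^\top P$ at the maximum, which is (7). ∎

The next lemma treats the finite-dimensional criterion that remains. Let $\mathcal E$ be a set of $o(n)$ indices. For $i\notin\mathcal E$, let $\psi_i=\psi_{ni}$ be increasing functions on $[0,\infty)$. Consider the following properties.

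**P1.** $0\le\psi_i(x)\le CW_ix$.

**P2.** For each $x$, $\psi_i(x)-W_ix/2\to0$ in frequency.

**P3.** For each $A>0$ there is a $C_A$ such that, for large $n$, at least $3n/4$ indices satisfy $\psi_i(x)\ge A\log(1+x)-C_A$ for all $x$.

For $\eta=(\alpha,a,T,\gamma)$, with $T$ positive definite and $\gamma\ge0$, put
$$
L_n(\eta)=-\frac12\log|T|+\frac1n\sum_{i\notin\mathcal E}\log\sum_j\alpha_j\exp\big\{-\psi_i\big(\gamma+|y_i-a_j|_T^2\big)\big\}.
$$
If $\sigma_1\le\dots\le\sigma_k$ are the eigenvalues of $T$ and $\rho=\min_j|a_j|$, define
$$
\Lambda(\eta)=\sum_l|\log\sigma_l|+\log(1+\rho).
$$
We use definition (3) in dimension $k$ as well.

**Lemma 3.** *Assume $\mathbb EW<\infty$.*

*(a) Under P1 and P3, for each $A_0\ge0$ and large $n$, uniformly in $\eta$,*
$$
L_n(\eta)\le C-\Lambda(\eta)/3-A_0\log(1+\gamma).
$$

*(b) Under P1, $L_n(\eta)\ge-C$ whenever $T$, $T^{-1}$ and $\gamma$ are bounded and some component has bounded $|a_j|$ and $1/\alpha_j$.*

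*(c) Assume P1 and P2. Suppose that the weights, $T$ and $\gamma$ in $\eta_n$ converge, with the limit of $T$ positive definite. Suppose that $a_j$ converges for $j\in J$ and that $|a_j|\to\infty$ for $j\notin J$. In terms of the limits, put $\alpha_J=\sum_{j\in J}\alpha_j$ and $\Psi=\alpha_J^{-1}\sum_{j\in J}\alpha_j\delta_{a_j}$. Then*
$$
L_n(\eta_n)\to L_0-\gamma\,\mathbb EW/2+\log\alpha_J-K(\Psi,T),
$$
*where $L_0$ is a finite constant. The limit is $-\infty$ if $\alpha_J=0$.*

*Proof.* (a) The empirical distribution of the $y_i$ converges weakly to a distribution that gives no mass to hyperplanes. Hence there are $C$ and $\delta$ with the following property for large $n$. For every unit vector $z$ and all $a_1,\dots,a_m$, at least $3n/4$ indices satisfy
$$
|y_i|\le C\quad\text{and}\quad\min_j|z^\top(y_i-a_j)|\ge\delta .
$$
Indeed, slabs of vanishing width and nonvanishing empirical mass would, along a subsequence, converge to a hyperplane of positive limiting mass.

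Take $z$ to be an eigenvector for $\sigma_1$. For these indices, $|y_i-a_j|_T^2\ge\delta^2/\sigma_1$ and $|y_i-a_j|\ge\max(\delta,\rho-C)$. After a change of $\delta$, therefore,
$$
1+\gamma+|y_i-a_j|_T^2\ge\delta e^u,\qquad u=\log\max\{1+\gamma,\ 1/\sigma_1,\ (1+\rho)^2/\sigma_k\}.
$$
At least $n/2$ of these indices also satisfy P3, and all summands of $L_n$ are nonpositive. Thus $L_n(\eta)\le C-\frac12\log|T|-Au/2$. Now
$$
-\tfrac12\log|T|\le ku-\tfrac12\textstyle\sum_l|\log\sigma_l|,\qquad 2\log(1+\rho)\le u+|\log\sigma_k|,
$$
and the choice $A=2(k+A_0+1)$ proves (a).

(b) Each summand lies between $-C(1+W_i+|Q^\top Z_i|^2)$ and $0$. This lower bound is uniformly integrable.

(c) By monotonicity, P2 holds uniformly for $x$ in bounded intervals. Monotonicity also shows that the components outside $J$ contribute $o(1)$, in frequency, to the inner sum. If $\alpha_J>0$, the $i$th summand therefore differs by $o(1)$ in frequency from
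$$
\log\sum_{j\in J}\alpha_j\exp\{-W_i(\gamma+|y_i-a_j|_T^2)/2\}.
$$
Lemma 1(b) and the bound in (b) give convergence of the average to the corresponding expectation, which has the stated form. If $\alpha_J=0$, the summands are nonpositive and tend to $-\infty$ in frequency. ∎

**Lemma 4.** *Assume $\mathbb EW<\infty$. If $(\Psi,T)$ is a parameter in dimension $k$ with at most $h$ atoms, then $K(\Psi,T)\ge K_h$, with equality only if $(\Psi,T)\in\Theta_h$. Moreover, $K(\Psi,T)=0$ only at $(\Psi_0,I)$.*

*Proof.* Let $(\Psi_r,T_r)$ be the marginal parameter of the first $r$ coordinates. The chain rule for relative entropy gives $K(\Psi,T)\ge K(\Psi_r,T_r)\ge K_h$. Under the truth, the remaining coordinates are $N(0,I/W)$ given $W$ and the first $r$ coordinates. Equality in the first inequality therefore implies
$$
g_w(\cdot\,;\Psi,T)=g_w(\cdot\,;\Psi_r,\operatorname{diag}(T_r,I))
$$
for $H$-almost every $w$. Both assertions now follow from the identifiability of finite multivariate normal mixtures (Yakowitz and Spragins, 1968). ∎

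For $t$ components we must show that the fitted distances recover the unobserved $W_i$, with few exceptions. Approximate equality of normalized weights is known for single-population scatter estimators (Zhang, Cheng and Singer, 2016). Lower bounds over half-samples, as in (5), are used by Lau and Ramachandran (2025). In our problem a data-dependent subspace has been removed, and some observations really are exceptional.

**Lemma 5.** *Let the components be $t$, and suppose that (7) holds. Let $\hat c$ be a median of the $u_i$, and put $B=\hat c\hat B$ and $b_i=Z_i^\top BZ_i/p$. Then $\|B\|\le40$ for large $n$, and $b_i\to1$ in frequency. With $\beta=\delta_0^2/6$, the set $\mathcal E=\{i:b_i<\beta\}$ satisfies*
$$
|\mathcal E|\le C+2n/p^2,\qquad\text{so that}\qquad p|\mathcal E|=o(n). \tag{8}
$$

*Proof.* Divide the $u_i$ by $\hat c$. Their median is then $1$, and (7) holds for $B$. Since $\omega(d)=(p+\nu)/(\nu+d)$ and $d_{ij}\ge X_i^\top\hat BX_i$,
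$$
u_ib_i\le1+\nu/p. \tag{9}
$$
The trace of (7) gives $n^{-1}\sum_iu_ib_i=1-k/p$. Hence $u_ib_i\to1$ in frequency.

At least half of the $u_i$ are at least $1$, so (5) and (7) give $\|B\|\le40$. By Lemma 1(c), $b_i-\operatorname{tr}B/p\to0$ in frequency. Since the $u_i$ have median $1$, it follows that $\operatorname{tr}B/p\to1$. Thus $b_i\to1$ and $u_i\to1$ in frequency.

Let $\mathcal U$ be the span of the eigenvectors of $B$ with eigenvalue less than $1/6$, and let $l\ge k$ be its dimension. The bounds on the trace and the norm give $l\le49p/50$ for large $n$. Since $pb_i\ge\operatorname{dist}(Z_i,\mathcal U)^2/6$, Lemma 1(d) yields
$$
|\mathcal E|\le C_0l+n/p^2. \tag{10}
$$

We next bound $l$ in terms of $|\mathcal E|$. Outside $\mathcal E$ we have $u_i\le2/\beta$, and only $o(n)$ indices have $u_i>2$. By Lemma 1(a) and (5),
$$
\frac1n\sum_{i\notin\mathcal E}u_iZ_iZ_i^\top\preceq3I
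$$
for large $n$. Taking the trace of (7) over $\mathcal U\cap\mathcal F$ and using (9), we get
$$
l-k\le\tfrac12(l-k)+|\mathcal E|(p+\nu)/n.
$$
Thus $l\le k+o(1)|\mathcal E|$. Substitution in (10) proves (8). ∎

### 3.2. Proof of Theorem 1

*Part (a).* We argue on a fixed sample path and show that every subsequence has a further subsequence along which $\Delta(\hat\theta,\theta_0)\to0$.

Let $H$ be supported by $[w_-,w_+]\subset(0,\infty)$. Then $w_-\le\omega\le w_+$. By (7) and Lemma 1(a), the nonzero eigenvalues of $\hat B$ stay in a compact subset of $(0,\infty)$. We may assume that $\operatorname{tr}\hat B/p\to b\in(0,\infty)$. Put $R_i=X_i^\top\hat BX_i$. By Lemma 1(a) and (c), $R_i/p-b/W_i\to0$ in frequency, and $R_i/p\le C|Z_i|^2/p$ is uniformly integrable.

With $B=s\hat B$ and $S=T$ in (6),
$$
\frac{\ell_n}n=\text{const}+\frac{p-k}2\log s+\frac1n\sum_i\log f_p(sR_i)+L_n(\alpha,a,T,0), \tag{11}
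$$
where $\mathcal E$ is empty and $\psi_i(x)=\log\{f_p(sR_i)/f_p(sR_i+x)\}$. We have $w_-x/2\le\psi_i(x)\le w_+x/2$, so P1 and P3 hold. By Lemma 3, the last term of (11) is bounded above at the MLE and bounded below at $(\Psi_0,I_k)$.

By Laplace's principle,
$$
\frac2p\log f_p(pt)+\log2\pi\to\varphi(t):=\max_{w\in\operatorname{supp}H}(\log w-wt).
$$
All these functions are $w_+$-Lipschitz in $t$. Compare the MLE, which has $s=1$, with the choice $s=1/b$ and $(\Psi_0,I_k)$. Dividing (11) by $p/2$ and passing to the limit gives
$$
\mathbb E\varphi(b/W)\ge\mathbb E\varphi(1/W)-\log b=\mathbb E\{\log(W/b)-1\}.
$$
But $\varphi(b/W)\le\log(W/b)-1$, with equality only if $W/b\in\operatorname{supp}H$. So multiplication by $1/b$ maps the compact set $\operatorname{supp}H\subset(0,\infty)$ into itself, and $b=1$.

Now fix $s=1$. The quantity $e^{-\psi_i(x)}$ is the mean of $e^{-wx/2}$ under the distribution proportional to $\exp\{\frac p2(\log w-wR_i/p)\}\,dH(w)$. If $R_i/p\to1/w_0$ with $w_0\in\operatorname{supp}H$, this distribution concentrates at $w_0$. Since $b=1$ and the support is compact, P2 follows.

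Let $\hat\eta=(\hat\alpha,\hat a,\hat S,0)$. Comparison with $(\Psi_0,I_k)$ gives $L_n(\hat\eta)\ge L_0-o(1)$. By Lemma 3(a), $\Lambda(\hat\eta)$ is bounded, so Lemma 3(c) applies along a further subsequence. It gives $\log\alpha_J-K(\Psi,T)\ge0$. Hence $\alpha_J=1$, and $(\Psi,T)=(\Psi_0,I_k)$ by Lemma 4. Lemma 2(b) now gives $\Delta(\hat\theta,\theta_0)\to0$.

*Part (b).* If some positive moment of $W$ is infinite, then $f_p(0)=\infty$ for large $p$, and $\ell_n=\infty$ when a component sits on an observation. Assume from now on that all moments are finite.

Let $\|W\|_s=(\mathbb EW^s)^{1/s}$, and let $W_{(m)}$ be the $m$th smallest of $W_1,\dots,W_n$. By the assumption on $H$, we have $\|W\|_{\sqrt n/2}/W_{(m)}\to\infty$ almost surely. Choose constants $s_n\to\infty$, with $s_n\le\log n$, such that
$$
\log\big(\|W\|_{\sqrt n/2}/W_{(m)}\big)\ge s_n^2
$$
with probability tending to one. Put $p=\lceil n/s_n\rceil$. Then C1 holds, and Lemma 1(e) applies because $\max_iW_i=o(\sqrt n)$ almost surely.

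We record two bounds on the generator. From (2),
$$
(2\pi)^{p/2}f_p(d)\le\{p/(ed)\}^{p/2},\qquad (2\pi)^{p/2}f_p(d)\ge e^{-Cp}\quad(d\le p). \tag{12}
$$
The function $f_p$ is log-convex, so $\omega$ is nonincreasing and $d\,\omega(d)/4\le\log\{f_p(d/2)/f_p(d)\}$. With (12) this gives
$$
\omega(p/s)\le Cs^2\qquad(s\ge1). \tag{13}
$$

Suppose that a maximizer satisfies $\Delta(\hat\theta,\theta_0)\le\epsilon$. For small $\epsilon$ we have $I/2\preceq\hat\Sigma\preceq2I$. Since $m_0\ge2$, two components of positive weight, say the first two, have bounded locations. These locations lie in none of the balls $\mathcal B_i$. Whenever $\hat\mu_j\notin\mathcal B_i$,
$$
d_{ij}\ge|X_i|^2/8\ge p/(10W_i). \tag{14}
$$

First move $\hat\mu_2$ to $\hat\mu_1$. By Jensen's inequality and log-convexity, the change in $\ell_n$ is at least
$$
-\frac12\sum_iq_{i2}\,\omega(d_{i2})(d_{i1}-d_{i2})=-\frac12|\hat\mu_1-\hat\mu_2|^2_{\hat\Sigma}\sum_iq_{i2}\,\omega(d_{i2}).
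$$
The equality uses the likelihood equation $\sum_iq_{i2}\omega(d_{i2})(X_i-\hat\mu_2)=0$. By (13) and (14), the loss is at most $C\sum_i(1+W_i)^2=O(n)$.

The new mixture has at most $m-1$ locations, so some ball $\mathcal B_i$ with $i\in\mathcal O$ contains none of them. Halve all weights and add a component of weight $1/2$ at this $X_i$. By (12) and (14), the further change in $\ell_n$ is at least
$$
-n\log2+\log\frac{f_p(0)}{f_p\{p/(10W_{(m)})\}}\ge-n\log2+\frac p2(s_n^2-2).
$$
Since $ps_n^2/n\to\infty$, the two changes together increase $\ell_n$. This contradicts maximality. ∎

### 3.3. Proofs of Theorem 2 and Corollary 1

We again work on a fixed sample path and with subsequences. Put $N=(p+\nu)/2$, so that $f_p(d)$ is proportional to $(\nu+d)^{-N}$. Take $B$ and $\mathcal E$ from Lemma 5, and put $R_i=X_i^\top BX_i=pb_i/W_i$. Note that $\mathcal O\subset\mathcal E$.

Use $B/c$ and $S=cT$ in (6), and set $\gamma=\nu c$. The MLE corresponds to $\hat\eta=(\hat\alpha,\hat a,\hat S/\hat c,\nu\hat c)$. Since $N-(p-k)/2-k/2=\nu/2$, the log-likelihood is
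$$
\ell_n(\eta)=\text{const}+n\tilde L_n(\eta)+\sum_{i\in\mathcal E}G_i(\eta),\qquad \tilde L_n(\eta)=\frac\nu2\log\gamma+L_n(\eta). \tag{15}
$$
Here $\psi_i(x)=N\log(1+x/R_i)$ and
$$
G_i(\eta)=\log\sum_j\alpha_j\Big\{\frac{1+|X_i|^2}{e_{ij}(\eta)}\Big\}^N,\qquad e_{ij}(\eta)=\gamma+R_i+|y_i-a_j|_T^2 .
$$

Lemma 5 gives P1 and P2. For a suitable $C$, at least $3n/4$ indices outside $\mathcal E$ have $R_i\le CN$. Since $N\log\{1+x/(CN)\}$ increases with $N$, P3 holds as well. The function $\frac\nu2\log\gamma-\gamma/2$ has its unique maximum at $\gamma=\nu$. Put $\tilde L_0=L_0+\frac\nu2(\log\nu-1)$.

*Step 1: the scatter and at least one location are bounded.* Let $\hat\Lambda=\Lambda(\hat\eta)+|\log\hat\gamma|$. Lemma 3(a) with $A_0=\nu$ gives
$$
\tilde L_n(\hat\eta)\le C-\delta\hat\Lambda. \tag{16}
$$
Define $\eta'$ by taking equal weights, $T=I$ and $\gamma=1$, moving the shortest $\hat a_j$ to $0$, and keeping the other locations. By Lemma 3(b), $\tilde L_n(\eta')\ge-C$. Also $e_{ij}(\eta')\le e^{C(1+\hat\Lambda)}e_{ij}(\hat\eta)$ for all $i$ and $j$. Therefore
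$$
0\le\ell_n(\hat\eta)-\ell_n(\eta')\le n(C-\delta\hat\Lambda)+CN|\mathcal E|(1+\hat\Lambda).
$$
By (8), $\hat\Lambda$ is bounded. By Lemma 2(b), so is $\|\hat\Sigma\|$.

Pass to a subsequence along which $\hat\eta$ behaves as in Lemma 3(c), with limits $\gamma_*$, $\alpha_J$, $\Psi_*$ and $T_*$. Put $h=|J|$, so that $h\ge1$.

*Step 2: the bounded components form a best fit of order $h$.* We use the following comparison parameters. Fix $h'\le m$ and $\epsilon\in(0,1)$. Fix $(\Psi,S)$ in dimension $r$ with $K(\Psi,S)\le K_{h'}+\epsilon$, written with $h'$ components of positive weight and possibly repeated locations. Take $\gamma=\nu$ and $T=\operatorname{diag}(S,I)$. Let $h'$ components carry $(1-\epsilon)\Psi$, and let the remaining components share the weight $\epsilon$ equally. If $h'=m$, use $\Psi$ itself.

Omitting the remaining components can only decrease $\tilde L_n$. Wherever they are placed, Lemma 3(c) therefore gives
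$$
\liminf\tilde L_n(\eta')\ge\tilde L_0-K_{h'}-\epsilon+\log(1-\epsilon). \tag{17}
$$

Take $h'=h$, assign $\Psi$ to the labels in $J$, and leave the other locations at $\hat a_j$. Every location moves by a bounded amount, so $e_{ij}(\eta')\le Ce_{ij}(\hat\eta)$. All new weights are bounded below, so $G_i(\eta')\ge G_i(\hat\eta)-CN$. By (8) and maximality, $\tilde L_n(\hat\eta)\ge\tilde L_n(\eta')-o(1)$. Letting $\epsilon\downarrow0$ gives
$$
\frac\nu2\Big(\log\frac{\gamma_*}\nu-\frac{\gamma_*}\nu+1\Big)+\log\alpha_J-K(\Psi_*,T_*)\ge-K_h .
$$
The first two terms are nonpositive. By Lemma 4, we must have $\gamma_*=\nu$, $\alpha_J=1$ and $\theta_*:=(\Psi_*,T_*)\in\Theta_h$. In particular $\hat c\to1$ and $\hat S\to T_*$. With Lemma 2(b) we conclude that
$$
\Delta(\hat\theta,\theta_*)\to0,\qquad \tilde L_n(\hat\eta)\to\tilde L_0-K_h. \tag{18}
$$

*Step 3: each remaining component is worth $\lambda_n$.* We first show that
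$$
\sum_{i\in\mathcal E}G_i(\hat\eta)\le(m-h)\lambda_n+o(n+\lambda_n). \tag{19}
$$
Since $e_{ij}(\hat\eta)=\hat c(\nu+d_{ij})$ and $\|\hat\Sigma\|$ is bounded,
$$
G_i(\hat\eta)\le CN+N\max_j\log\frac{1+|X_i|^2}{1+|X_i-\hat\mu_j|^2}. \tag{20}
$$

Suppose that $\tau=0$. We have
$$
1+|X_i|^2\le C(1+|Z_i|^2)(1+W_i^{-1}),\qquad \sum_i|Z_i|^2=O(np),\qquad \sum_i(1+W_i^{-1})^{\nu/4}=O(n).
$$
Jensen's inequality and (8) give
$$
N\sum_{i\in\mathcal E}\log(1+|X_i|^2)\le CN|\mathcal E|\log\frac{Cnp}{|\mathcal E|}\le C\Big(p\log n+\frac{n\log p}p\Big)=o(n).
$$
This proves (19) in this case.

Suppose that $\tau>0$, so that $p=n^{1-o(1)}$. The gamma distribution has an exponential upper tail, and $P(W\le w)\asymp w^{\nu/2}$ as $w\downarrow0$. By the Borel–Cantelli lemma, $\max_iW_i=O(\log n)$ and $W_i=n^{-2/\nu+o(1)}$ for $i\in\mathcal O$. Lemma 1(e) then gives
$$
\max_iN\log(1+|X_i|^2)\sim\lambda_n,\qquad N\log(1+|X_i|^2)\sim\lambda_n\quad(i\in\mathcal O). \tag{21}
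$$
The ratio in (20) is at most $4$ unless $\hat\mu_j\in\mathcal B_i$. The balls are disjoint, and the $h$ bounded locations lie in none of them. So at most $m-h$ indices have $G_i(\hat\eta)>CN$. Together with (8) and (21), this proves (19).

Now take any $h'\le m$ in the construction of Step 2, and place the remaining $m-h'$ components at $y_i$ for distinct $i\in\mathcal O$. Since $\|B\|\le40$, the components of $\Psi$ have $e_{ij}(\eta')\le C(1+|X_i|^2)$. Hence $G_i(\eta')\ge-CN$ for every $i$. For each selected index, $R_i=0$ and one of the $e_{ij}(\eta')$ equals $\nu$, so
$$
G_i(\eta')\ge N\log(1+|X_i|^2)-CN .
$$
Using (21) if $\tau>0$, and $\lambda_n=o(n)$ if $\tau=0$, we obtain
$$
\sum_{i\in\mathcal E}G_i(\eta')\ge(m-h')\lambda_n-o(n+\lambda_n). \tag{22}
$$

Insert (17), (18), (19) and (22) in $\ell_n(\hat\eta)\ge\ell_n(\eta')$. Since $\epsilon$ is arbitrary,
$$
nK_h+h\lambda_n\le nK_{h'}+h'\lambda_n+o(n+\lambda_n)\qquad(1\le h'\le m).
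$$
Thus $h\in\mathcal H$. Every subsequence has a further subsequence satisfying (18) with $h\in\mathcal H$, and Theorem 2 follows. ∎

*Proof of Corollary 1.* Each $K_h$ is finite because $\mathbb EW<\infty$. The preceding proof, with $m=h$ and $p=\lfloor\sqrt n\rfloor$, shows that the infimum $K_h$ is attained. By Lemma 4, $K_h>0$ for $h<m_0$, while $K_h=0$ and $\Theta_h=\{\theta_0\}$ for $h\ge m_0$.

If $\tau<\tau_*$, every minimizer of (4) is at least $m_0$. If $\tau>\tau_*$, every minimizer is less than $m_0$. Finally, the distributions with fewer than $m_0$ atoms are at a distance from $\Psi_0$ that is bounded below independently of $p$. ∎

## 4. Examples

**Example 1 (Normal and contaminated normal distributions).** Here $H$ has one or two atoms. By Theorem 1(a), the unrestricted MLE is strongly consistent under C1. No logarithmic factor, minimal separation or knowledge of the true order is needed.

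**Example 2 (Slash and normal inverse Gaussian distributions).** For the slash distribution, $W$ has a beta distribution on $(0,1)$. For the symmetric normal inverse Gaussian distribution, $1/W$ is inverse Gaussian. Theorem 1(b) applies to both. The second family has a bounded density with exponentially decaying tails in every dimension, so the failure is not confined to polynomial tails.

**Example 3 (Student's $t$ distribution).** Minimizing (3) over one component shows that $\Theta_1$ is a single point. Its location is the mean of $\Psi_0$ and its scatter is $I+\operatorname{Cov}(\Psi_0)$. When $n/\log n\ll p\ll n$, the MLE converges to this one-component fit, whatever the values of $m$ and $\Psi_0$.

For $\Psi_0=(\delta_{-b}+\delta_b)/2$ with $r=1$, direct evaluation of (3) gives
$$
\tau_*=\frac{2\nu}{\nu+2}\Big\{\frac12\log(1+b^2)-b^2+\mathbb E\log\cosh\big(b^2W+b\sqrt W\,Z\big)\Big\},
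$$
where $Z$ is standard normal and independent of $W$. Since $\operatorname{Var}W=2/\nu$, a Taylor expansion gives $\tau_*\sim b^4/(\nu+2)$ as $b\to0$. The threshold can thus be arbitrarily small.

Consequently, under C1 and with $m\ge2$, the MLE of a $t$ mixture is strongly consistent at every $\Psi_0$ with at most $m$ atoms if and only if $p\log n=o(n)$.

## 5. Extension to constrained estimation and convergence rates

The failure above $\tau_*$ is a defect of the unrestricted MLE, and the estimation problem itself remains solvable. Let $\rho_n\to\infty$ with $\rho_n\le\min(p,n/p)$. Let $\tilde\theta$ maximize $\ell_n$ under the affine invariant constraint
$$
\max_{j,l}|\mu_j-\mu_l|_\Sigma\le\rho_n. \tag{23}
$$

**Theorem 3.** *(a) Assume C1 and C2, with $t$ components and $m\ge m_0$. Then $\Delta(\tilde\theta,\theta_0)\to0$ almost surely.*

*(b) Assume C1 and C2, with normal or $t$ components and $m=m_0$. Every consistent sequence $\bar\theta$ of stationary points of $\ell_n$ satisfies*
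$$
\Delta(\bar\theta,\theta_0)=O_P\big(\sqrt{p/n}\big).
$$

*(c) Assume $\mathbb EW<\infty$, and let $\Psi_b$ be the translate of $\Psi_0$ by $b\in\mathbb R^p$. There is a $\delta>0$ such that, for all $n$, all $p\ge r$ and every estimator $\check\Psi$,*
$$
\sup_bP_{(\Psi_b,I)}\Big\{D(\check\Psi,\Psi_b)\ge\delta\min\big(1,\sqrt{p/n}\big)\Big\}\ge\frac12 .
$$

The proof is in Appendix A.3. Part (b) applies to the normal MLE throughout C1, and to the $t$ MLE for $\tau<\tau_*$. It also applies to $\tilde\theta$ throughout C1, because (23) is eventually inactive when $m=m_0$. At the true order, the $t$ MLE thus passes directly from the optimal rate to inconsistency, while a local maximum keeps the optimal rate.

## 6. Summary and discussion

We have characterized the normal scale mixtures for which the unrestricted MLE with a structural scatter matrix is consistent for all $p=o(n)$. For $t$ components we have found the threshold dimension, including its constant, and the limit points of the MLE on both sides of it.

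Liu et al. (2025) recommend several starting values in order to find the global maximum, which is sound advice in fixed dimension. For $t$ mixtures above the threshold, a successful global search returns an inconsistent estimator. Bounds on the eigenvalues of $\Sigma$ do not address the cause, since $\hat\Sigma$ remains well conditioned relative to the truth. It is the locations that need a bound, as in (23).

We have treated $H$ as known and $\Psi_0$ as fixed, and we make no claim about computation. At $\tau=\tau_*$, Theorem 2 restricts the possible limits but does not choose among them. For the families in Theorem 1(b) other than $t$, the position of the threshold remains open.

## A. Appendix

### A.1. Proof of Lemma 1

We use the fact that a subset of the unit ball of a $d$-dimensional normed space has an $\epsilon$-net of at most $(3/\epsilon)^d$ of its own points, for $\epsilon\le1$. All failure probabilities below are summable in $n$, so the Borel–Cantelli lemma applies.

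(a) With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard normal matrix are within $\sqrt p+t$ of $\sqrt n$ (Vershynin, 2012, Corollary 5.35). Take $t=n^{1/4}$.

(b) Fix a $1$-Lipschitz test function bounded by $1$. By Hoeffding's inequality, its empirical mean is within $\epsilon$ of its expectation for all $Q$ in an $\epsilon$-net, except with probability at most $2(3/\epsilon)^{kp}e^{-n\epsilon^2/2}$. By (a), replacing $Q$ by a neighbouring net point changes the empirical mean by at most $\sqrt{2k}\,\epsilon$. Now use a countable convergence-determining class of test functions and a sequence $\epsilon\downarrow0$.

(c) For fixed $B$ with $\|B\|\le1$, Bernstein's inequality gives $P(|Z_1^\top BZ_1-\operatorname{tr}B|>\epsilon p)\le2e^{-c_\epsilon p}$. Consider an $\epsilon$-net of such matrices, together with $I$. The probability that this event occurs at $\epsilon n$ or more indices for one of them is at most
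$$
\{1+(3/\epsilon)^{p^2}\}\,4^ne^{-c_\epsilon\epsilon np},
$$
which is summable under C1. For a general $B$ and a neighbouring net point $B'$, use $|Z_i^\top(B-B')Z_i|\le\epsilon|Z_i|^2$ and $|\operatorname{tr}(B-B')|\le\epsilon p$.

(d) By taking a net of orthonormal bases, we find at most $(6/\delta_0)^{pl}$ subspaces $\mathcal U'$ of dimension $l$ whose projections approximate every projection of rank $l$ within $\delta_0$. If $\operatorname{dist}(Z_i,\mathcal U)\le\delta_0\sqrt p$, the neighbouring subspace satisfies $\operatorname{dist}(Z_i,\mathcal U')\le\delta_0(\sqrt p+|Z_i|)$.

For fixed $\mathcal U'$, this event has probability at most
$$
P(|Z_1|>3\sqrt p)+P(\chi^2_{p-l}\le16\delta_0^2p)\le e^{-2p}+(800e\delta_0^2)^{p/100}\le e^{-p},
$$
provided $\delta_0$ is small. It occurs at $x=C_0l+n/p^2$ or more indices with probability at most $(ene^{-p}/x)^x\le e^{-px/2}$, for large $p$. With $C_0=2\log(6/\delta_0)+2$, the union bound over subspaces and dimensions is at most
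$$
\sum_{l\ge1}e^{-pl-n/(2p)}\le2e^{-\sqrt{2n}}.
$$

(e) For $p\ge\sqrt n$, Bernstein's inequality and a union bound give $\max_i\big||Z_i|^2/p-1\big|\to0$ and $\max_{i\ne l}|Z_i^\top Z_l|/p\to0$. Also $|\sqrt{W_i}X_i-Z_i|=o(\sqrt p)$ uniformly in $i$. This gives the norms, and shows that
$$
|X_i-X_l|^2\ge(1-o(1))(|X_i|+|X_l|)^2/2
$$
uniformly over $i\ne l$. The balls are therefore disjoint. ∎

### A.2. Existence of the estimators

The argument is a mixture version of the subspace counting of Kent and Tyler (1991). Fix $n$ and $p$ with $n\ge p+m+\nu$ and $\nu n>m(p+\nu)$. Suppose that $f_p(d)\le C(1+d)^{-(p+\nu)/2}$. This covers $t$ components, and it covers compactly supported $H$ with $\nu=1$. Constants in this subsection may depend on $n$, $p$ and the data.

Let $1\le l\le p$. Almost surely, whenever $m+l$ observations are divided into at most $m$ groups, the within-group differences span at least $l$ dimensions. By compactness of the set of subspaces, there is a $\delta>0$ such that at most $m+l-1$ observations lie within $\delta$ of any $m$ translates of any $(l-1)$-dimensional subspace.

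Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $\Sigma$. Apply the last statement to the span of the first $l-1$ eigenvectors. It shows that the $(m+l)$th smallest of the numbers $\min_j|X_i-\mu_j|_\Sigma^2$ is at least $\delta^2/s_l$. With $t_l=\log_+(1/s_l)$, we obtain
$$
\begin{aligned}
2\ell_n&\le C-n\sum_l\log s_l-(p+\nu)\Big\{\sum_lt_l+(n-m-p)t_p\Big\}\\
&\le C-n\sum_l\log_+s_l-\{\nu n-m(p+\nu)\}t_p .
\end{aligned}
$$
Thus $\Sigma$ can be confined to a compact set of positive definite matrices.

Projecting the locations onto the convex hull of the data, in the norm $|\cdot|_\Sigma$, does not decrease the likelihood and preserves (23). Both maxima are therefore attained. ∎

### A.3. Proof of Theorem 3

*Part (a).* Apply the construction of Section 3 to $\tilde\theta$, keeping the notation $\hat\eta$ and $\hat\Lambda$. By Lemma 2(a), varying $B$ does not affect (23). Hence (7), Lemma 5, (15) and (16) remain valid.

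Let $\eta_0$ represent $\Psi_0$ with positive weights, with $T=I$ and $\gamma=\nu$. It is feasible for large $n$, and $\tilde L_n(\eta_0)\to\tilde L_0$. The constraint gives $\max_j|\hat a_j|\le\rho_ne^{C(1+\hat\Lambda)}$. Therefore $e_{ij}(\eta_0)\le\rho_n^2e^{C(1+\hat\Lambda)}e_{ij}(\hat\eta)$, and
$$
\sum_{i\in\mathcal E}\{G_i(\hat\eta)-G_i(\eta_0)\}\le C(p+n/p)(1+\hat\Lambda+\log\rho_n)=o(n)(1+\hat\Lambda).
$$
With (16), this shows first that $\hat\Lambda$ is bounded, and then that $\tilde L_n(\hat\eta)\ge\tilde L_0-o(1)$. By Lemma 3(c), every subsequential limit has $\gamma_*=\nu$, $\alpha_J=1$ and $K(\Psi_*,T_*)=0$. Lemmas 4 and 2(b) give consistency.

*Part (b).* We give the argument for $t$ components. After relabelling, put
$$
\varepsilon=\max_j\big(|\bar\alpha_j-\alpha_{0j}|+|\bar\mu_j-\mu_{0j}|\big)+\|\bar\Sigma-I\|.
$$
Then $\varepsilon=o_P(1)$ and $\Delta(\bar\theta,\theta_0)\le C\varepsilon$. We may assume that $\varepsilon>0$.

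Construct $Q$, $\bar a$, $\bar S$ and $\bar B$ from $\bar\theta$ as in Section 3.1. Put
$$
B_0=I-QQ^\top,\qquad \bar c=(p-k)/\operatorname{tr}\bar B,\qquad U=(\bar c\bar B-B_0)/\varepsilon .
$$
Since $\|\bar B-B_0\|\le C\varepsilon$, we have $\bar c=1+O(\varepsilon)$ and $\|U\|\le C$. Also $\operatorname{tr}U=0$ and $UM_i=0$. For $\bar\eta=(\bar\alpha,\bar a,\bar S/\bar c,\nu\bar c)$, the proof of Lemma 2(b) gives $|\bar\eta-\eta_0|\asymp\varepsilon$.

Define
$$
l_i(\eta,s)=\frac\nu2\log\gamma-\frac12\log|T|+\log\sum_j\alpha_je_{ij}^{-N},\qquad
e_{ij}=\gamma+X_i^\top(B_0+sU)X_i+|y_i-a_j|_T^2 .
$$
Let $F_i(t)$ be the gradient of $l_i$ in the free coordinates of $\eta$, evaluated at $(\eta_0+t(\bar\eta-\eta_0),t\varepsilon)$ for $0\le t\le1$. Stationarity gives $\sum_iF_i(1)=0$.

*Bounds on derivatives.* Put
$$
\omega_i=\frac{p+\nu}{\nu+|X_i-M_i|^2},\qquad \xi_i=\sqrt{\omega_i}\,(X_i-M_i),\qquad A_i=1+\omega_i+|Q^\top\xi_i|^2 .
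$$
On the segment, $e_{ij}\asymp1+|X_i|^2\asymp N/\omega_i$. The first and second $\eta$-derivatives of $e_{ij}$ are $O(1+|y_i|^2)$. Its $s$-derivative is $O(e_{ij})$ and depends on neither $j$ nor $\eta$. The difference $e_{ij}-e_{il}$ and its gradient are $O(1+|y_i|)$.

Write $v_{ij}=\log\alpha_j-N\log e_{ij}$. It follows that the second derivatives of $v_{ij}$ with at least one differentiation in $\eta$ are $O\{1+\omega_i(1+|y_i|^2)\}$. The $(\eta,s)$-gradient of $v_{ij}-v_{il}$ is $O\{1+\omega_i(1+|y_i|)\}$. The Hessian of $\log\sum_je^{v_{ij}}$ is a weighted mean of the Hessians plus a weighted covariance of the gradients. Hence
$$
|F_i(t)|\le CA_i,\qquad |F_i'(t)|\le C\varepsilon(1+\omega_i)A_i. \tag{24}
$$

*Concentration.* Since $\omega_i=\mathbb E(W_i\mid X_i-M_i)$, the $\omega_i$ are sub-exponential uniformly in $p$. The $\xi_i$ are spherically symmetric with $|\xi_i|^2\le p+\nu$, so they are uniformly sub-Gaussian.

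We use the following standard consequence of Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2012, Proposition 5.16 and Lemmas 5.2–5.4). An average of $n\ge p$ independent centred vectors in $\mathbb R^p$, or symmetric $p\times p$ matrices, has norm $O_P(\sqrt{p/n})$ if their linear, or quadratic, forms at unit vectors are uniformly sub-exponential.

The entries of $F_i(0)$ are fixed linear combinations of the following quantities, with the vectors and the matrix compressed by $Q$:
$$
q_{ij}-\alpha_{0j},\quad \sum_jq_{ij}\omega_{ij}-1,\quad q_{ij}\omega_{ij}(X_i-\mu_{0j}),\quad \sum_jq_{ij}\omega_{ij}(X_i-\mu_{0j})(X_i-\mu_{0j})^\top-I .
$$
Here $q_{ij}$ and $\omega_{ij}=\omega(|X_i-\mu_{0j}|^2)\asymp\omega_i$ are evaluated at $\theta_0$. These quantities do not depend on $Q$, are centred, and satisfy the sub-exponential condition. So
$$
n^{-1}\sum_iF_i(0)=O_P\big(\sqrt{p/n}\big). \tag{25}
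$$

Let $t_n=(n/p)^{1/4}$ and $\mathcal R=\{i:\omega_i\le t_n\}$. Apply the same bound to the centred versions of
$$
1\{\omega_i>t_n\}\xi_i\xi_i^\top\quad\text{and}\quad\frac{1+\omega_i}{1+t_n}1\{\omega_i\le t_n\}\xi_i\xi_i^\top .
$$
Both have expectations proportional to $I$. Together with the exponential tail of $\omega_i$ and Chebyshev's inequality for the scalar terms, this gives
$$
\frac1n\sum_{i\notin\mathcal R}A_i=O_P\big(\sqrt{p/n}\big),\qquad
\frac1n\sum_{i\in\mathcal R}(1+\omega_i)A_i\xrightarrow{P}\mathbb E\{(1+W)(1+W+k)\}. \tag{26}
$$

*Linearization.* Pass to a subsequence along which $\varepsilon\to0$ and the second convergence in (26) both hold almost surely. By Lemma 1, the empirical distribution of $(\omega_i,Q^\top\xi_i)$ tends to $H\otimes N(0,I_k)$. The variables $(1+\omega_i)A_i1\{i\in\mathcal R\}$ thus converge in distribution and in mean, and so are uniformly integrable.

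By Lemma 1(c), $X_i^\top B_0X_i/p-1/W_i\to0$ and $X_i^\top UX_i/p\to0$ in frequency. Consequently,
$$
\varepsilon^{-1}\sup_t\big|F_i'(t)-\nabla^2l(\eta_0;W_i,y_i)(\bar\eta-\eta_0)\big|\to0
$$
in frequency, where
$$
l(\eta;w,y)=\frac\nu2\log\gamma-\frac{\gamma w}2+\log g_w\Big(y;\sum_j\alpha_j\delta_{a_j},T\Big).
$$
Up to a term free of $\eta$, this is the log-density of a finite-dimensional model in which $W$ is gamma with shape $\nu/2$ and rate $\gamma/2$.

The information matrix $\mathcal I$ of this model at $\eta_0$ is nonsingular. To see this, note that a vanishing directional score gives $\sum_jP_j(y,w)e^{w\mu_{0j}^\top y}=0$ with polynomials $P_j$. The true locations are distinct, so each $P_j$ vanishes. Its quadratic and linear terms in $y$ force $\dot T=0$ and $\dot a_j=0$. What remains is $\dot\alpha_j+\alpha_{0j}\dot\gamma(1-w)/2=0$ for all $w$, so $\dot\gamma=0$ and $\dot\alpha_j=0$.

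By (24), uniform integrability and the subsequence criterion for convergence in probability,
$$
\frac1n\sum_{i\in\mathcal R}\{F_i(1)-F_i(0)\}=-\mathcal I(\bar\eta-\eta_0)+o_P(\varepsilon).
$$
Combining this with stationarity and (24)–(26) gives
$$
\mathcal I(\bar\eta-\eta_0)=O_P\big(\sqrt{p/n}\big)+o_P(\varepsilon).
$$
Hence $\varepsilon=O_P(\sqrt{p/n})$.

For normal components, the term $X_i^\top BX_i$ in (6) factors out of the mixture. The same proof applies with $\gamma$ and $s$ omitted, $T=S$, $v_{ij}=\log\alpha_j-|y_i-a_j|_T^2/2$, $\omega_i=1$ and $\xi_i=Z_i$.

*Part (c).* Let $\alpha_{\min}$ be the smallest true weight. An atom of $\Psi_b$ that is extreme in the direction $b-b'$ is at distance at least $|b-b'|$ from every atom of $\Psi_{b'}$. Thus $D(\Psi_b,\Psi_{b'})\ge\alpha_{\min}\min(1,|b-b'|)$. Put
$$
t=\min\big(1,\sqrt{p/n}\big)\big/\sqrt{50(1+\mathbb EW)}.
$$
The set of $b$ with $D(\check\Psi,\Psi_b)<\alpha_{\min}t/2$ is then contained in a ball of radius $t$.

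Give $b$ the prior $N(0,I_p)$ and reveal all $(M_i,W_i)$. The posterior is normal with covariance $(1+\sum_iW_i)^{-1}I_p$. A ball of given radius has the largest posterior probability when it is centred at the posterior mean. The expected posterior probability of the above set is therefore at most
$$
P\Big\{1+\sum_iW_i>5n(1+\mathbb EW)\Big\}+P(\chi_p^2\le p/10)\le\frac15+\frac14<\frac12 .
$$
The supremum over $b$ is at least the prior average, which proves (c). ∎
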